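\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bd}{\boldsymbol d}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bTheta}{\boldsymbol\Theta}
\newcommand{\cG}{\mathcal G}
\newcommand{\dnm}{\delta_{\mathcal{NM}}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bf A Short Proof of High-dimensional Consistency of Bayesian
Multiple Testing Procedures Under Dependence and Misspecification}
\author{Claude}
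\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we give a short, self-contained proof that the Bayesian
non-marginal multiple testing procedure of Chandra and Bhattacharya is
strongly consistent when the number of hypotheses diverges with the sample
size. The growth rate and the groups are arbitrary, the data may be
dependent, and the model may be misspecified. The original proof rests on
Shalizi's large deviation theorem for posteriors. Ours uses Fatou's lemma,
a first moment bound, a supremum bound and a comparison of signs.

The sieve assumption needs a correction. Two explicit examples show that, in
its printed form, it implies neither consistency nor Shalizi's theorem. We
obtain the full conclusion under the corrected assumption, and our theorem
covers every model for which the original argument is valid.
\end{abstract}

\section{Introduction}

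When many hypotheses are tested together, the parameters concerned are often
strongly related, and evidence about one of them bears on the others.
\citet{CB19} proposed a Bayesian procedure, called non-marginal, which uses
such relations by rewarding a rejection only if the decisions on a whole
group of related hypotheses are correct.

\citet{CB21} studied this procedure for a fixed number of hypotheses.
\citet{CB20} let the number $m_n$ of hypotheses diverge with the sample size
$n$. Their main result, Theorem 4, asserts that almost surely all $m_n$
decisions are eventually correct. Its proof imports the two-sided large
deviation theorem of \citet{Shalizi09}, which itself comes at the end of a
chain of lemmas and theorems. It then derives four families of exponential
inequalities and uses two of them to compare sums over configurations.

Recently \citet[Appendix B]{Mildner26} reported errors in Shalizi's proofs,
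gave a counterexample to Shalizi's contraction rate theorem, and voiced the
suspicion that the assumptions are also insufficient for the concentration
and large deviation theorems. Mildner's own Theorem 3.4 gives posterior
concentration under a different sieve hypothesis, as part of a general theory
of Gibbs posteriors built on Lorentz spaces. We know of no later proof of
the multiple testing theorem itself.

Our proof needs neither theory. If one configuration has posterior
probability above $\max\{\beta,1-\beta\}$, where $\beta$ is the penalty, then
it maximizes every summand of the objective separately. Hence no rate of
convergence is required, and $m_n$ plays no part. It remains to show that one
ratio of integrals tends to zero. We multiply both integrals by the same
factor $e^{na}$, chosen so that the numerator vanishes and the denominator
diverges. The complete argument is in Sections
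\ref{s:int}--\ref{s:main} and quotes no result on posterior convergence.

We should say plainly how our hypotheses differ from the printed ones.
\emph{Under Shalizi's assumptions exactly as printed, the consistency theorem
is false} (Theorem \ref{th:counter}). They give no uniform control on the set
where the divergence rate is infinite, and they constrain the likelihood
integrated over the whole sieve, rather than over the part of it where some
decision is wrong. We correct these two points and leave the conclusion
unchanged. When the divergence rate is finite almost everywhere, the
corrected assumption follows from the limit with which the original proof
begins (Proposition \ref{prop:noloss}).

The ingredients have earlier sources. Bounding the denominator by Fatou's
lemma goes back to \citet{Schwartz65}, and appears in \citet{BSW99} and in
Lemma 3 of \citet{Shalizi09}. The first moment bound outside a sieve is also
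classical; see \citet{BSW99}. Sorting the summands according to whether a
group contains a wrong decision is taken from \citet{CB20}. Our contributions
are the reduction to a rate-free comparison of signs, the resulting short
route to the theorem, and the results that justify the corrected assumption.

\section{A short account of the Bayesian non-marginal procedure}

Let $\bX_n=(X_1,\ldots,X_n)$ be the data. The parameter
$\btheta=(\theta_1,\theta_2,\ldots)$ lies in $\bTheta=\prod_i\Theta_i$, with
prior probability measure $\pi$ and posterior $\Pi_n$. Each $\Theta_i$ is
split into measurable parts $\Theta_{0i}$ and $\Theta_{1i}$, the $i$-th null
and alternative. Put $r_i=1$ if $\theta_i\in\Theta_{1i}$ and $r_i=0$
otherwise, and let $\br=(r_1,r_2,\ldots)$.

A decision configuration for the first $m$ hypotheses is a vector
$\bd\in\{0,1\}^m$, with $d_i=1$ meaning rejection. Each index has a group
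$G_i$, where $i\in G_i\subseteq\{1,\ldots,m\}$. Write
\[
v_{in}=\Pi_n(r_i=1),\qquad
w_{in}(\bd)=\Pi_n\bigl(r_i=1,\ \br=\bd\text{ on }G_i\setminus\{i\}\bigr).
\]

\begin{definition}[\citealp{CB19}]
The non-marginal procedure with penalty $\beta\in(0,1)$ selects a maximizer
$\widehat\bd$ of
\begin{equation}\label{eq:f}
f_\beta(\bd)=\sum_{i=1}^m d_i\{w_{in}(\bd)-\beta\}
=\sum_{i=1}^m d_i\{\Pi_n(\br=\bd\text{ on }G_i)-\beta\}.
\end{equation}
\end{definition}

The two sums agree because only indices with $d_i=1$ contribute. Ties may be
broken by any measurable rule, and $\dnm(\bd|\bX_n)$ is the probability,
given the data, that $\bd$ is selected. Singleton groups give the additive
loss rule of \citet{Muller04}, which rejects when $v_{in}>\beta$.

\subsection{Posterior error measures}

The posterior false discovery rate $FDR_{\bX_n}$ and its modified version
$mFDR_{\bX_n}$ are the averages of $1-v_{in}$ and of $1-w_{in}(\widehat\bd)$
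over the rejected hypotheses. The false non-discovery rates $FNR_{\bX_n}$ and
$mFNR_{\bX_n}$ are the averages of $v_{in}$ and of $w_{in}(\widehat\bd)$ over
the accepted ones. An empty average is zero.

Section \ref{sec:prelim} states the assumptions on the model, and Section
\ref{sec:cons} the consistency theorem. Section \ref{sec:rates} treats the
error measures, Section \ref{sec:counter} gives the counterexamples, and
Section \ref{sec:end} concludes. All proofs are in the supplement that
follows.

\section{Preliminaries on posterior concentration}\label{sec:prelim}

Let $P$ be the true law of the data; expectations and almost sure statements
refer to $P$. Let $p$ and $f_{\btheta}$ be the true and the postulated
densities of $\bX_n$ with respect to a common measure. For measurable
$B\subseteq\bTheta$ put
\[
R_n(\btheta)=\frac{f_{\btheta}(\bX_n)}{p(\bX_n)},\qquad
Z_n(B)=\int_B R_n\,d\pi,\qquad\text{so that}\quad
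\Pi_n(B)=\frac{Z_n(B)}{Z_n(\bTheta)}.
\]
Note that $E R_n(\btheta)\le 1$. With $\sup\emptyset=0$, also put
\[
L(B)=\limsup_{k\to\infty}\tfrac1k\log Z_k(B),\qquad
\tau(B,\delta)=\sup\bigl\{k\ge1:\tfrac1k\log Z_k(B)>L(B)+\delta\bigr\}.
\]

\subsection{Shalizi's assumptions}

We use the labels of \citet{CB20}.
\begin{enumerate}
\item[(S1)] $R_n(\btheta)$ is jointly measurable in the data and $\btheta$.
\item[(S2)] For each $\btheta$, $n^{-1}\log R_n(\btheta)\to-h(\btheta)$
almost surely, with $h$ as in (S3).
\item[(S3)] The Kullback--Leibler divergence rate
$h(\btheta)=-\lim_n n^{-1}E\log R_n(\btheta)\in[0,\infty]$ exists and is
measurable.
\item[(S4)] The set $I=\{h=\infty\}$ has $\pi(I)<1$.
\end{enumerate}
Write $h(B)=\essinf_B h$ with respect to $\pi$, taken as $\infty$ if
$\pi(B)=0$, and $J(B)=h(B)-h(\bTheta)$. By (S4), $h(\bTheta)$ is finite.
\begin{enumerate}
\item[(S5)] There are measurable sets $\cG_n\to\bTheta$, the sieve, such that
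\begin{enumerate}
\item[(1)] $\pi(\cG_n^c)\le\alpha e^{-\varsigma n}$ for some $\alpha>0$ and
$\varsigma>2h(\bTheta)$;
\item[(2)] the convergence in (S2) is uniform over $\cG_n\setminus I$;
\item[(3)] $h(\cG_n)\to h(\bTheta)$.
\end{enumerate}
\item[(S6)] For each $\delta>0$, almost surely $n>\tau(\cG_n,\delta)$ for all
large $n$.
\item[(S7)] $h(\cG_n\cap B)\to h(B)$ whenever $\pi(B)>0$.
\end{enumerate}
In \citet{CB20}, part (2) of (S5) points to ``(S3)''. This is Shalizi's
number for the almost sure limit, and that limit is the one whose uniformity
they go on to verify.

\subsection{The sieve condition and the integrated likelihood}

Part (2) of (S5) can be read in two ways: the set may move with the sample
size, or each sieve set may be held fixed. We treat both. Let
\[
u_n(C)=\esssup_{\btheta\in C}
\bigl(R_n(\btheta)^{1/n}-e^{-h(\btheta)}\bigr)_+ ,
\]
which is meaningful on $I$ as well. We say that the sieve \emph{controls} a
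set $B$ if at least one of the following holds.
\begin{enumerate}
\item[(U1)] $u_n(\cG_n)\to0$ almost surely.
\item[(U2)] For each fixed $k$, $u_n(\cG_k)\to0$ almost surely, and (S6)
holds with $\cG_n\cap B$ in place of $\cG_n$.
\end{enumerate}
The exponential function is uniformly continuous on $(-\infty,1]$. So if
$\pi(I)=0$, the moving reading of (S5)(2) implies (U1), and the fixed reading
implies the first half of (U2). A version of (S6) on intersections is used by
\citet{Shalizi09}, but only for the rate result, Theorem 6. Condition (U1) is
close to the hypothesis of Lemma 3.6 of \citet{Mildner26}, and posterior
concentration under (U1) is a special case of the results there.

\begin{lemma}\label{lem:int}
Assume {\rm(S1)--(S4)} and {\rm(S5)(1)}. Let $B$ be measurable and $a$ real.
\begin{enumerate}
\item[\rm(i)] If $a>h(B)$, then $e^{na}Z_n(B)\to\infty$ almost surely.
\item[\rm(ii)] If $a<\min\{h(B),\varsigma\}$ and the sieve controls $B$, then
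$e^{na}Z_n(B)\to0$ almost surely.
\end{enumerate}
\end{lemma}

\section{Consistency when the number of hypotheses diverges}\label{sec:cons}

\subsection{The true configuration under misspecification}

As in \citet{CB20}, the true configuration is a binary sequence $\bd^t$ for
which $\bTheta^t=\{\br=\bd^t\}$ has $J(\bTheta^t)=0$. Its first $m$ entries
form $\bd^t(m)$, and $\bTheta^{tc}$ is the complement of $\bTheta^t$. The
separation assumption is
\[
J:=J(\bTheta^{tc})>0.
\]
Their Theorem 4 prints this as $J(\bTheta^t)>0$. That is a misprint, since
$J(\bTheta^t)=0$ by definition and their proof uses $J>0$. The penalties
satisfy
\begin{enumerate}
\item[(A1)] $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.
\end{enumerate}

\subsection{Main results}

All that we need about the procedure is the following finite sample fact.

\begin{lemma}\label{lem:sign}
If $\bd^*\in\{0,1\}^m$ satisfies
$\Pi_n\bigl((r_1,\ldots,r_m)=\bd^*\bigr)>\max\{\beta,1-\beta\}$, then $\bd^*$
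is the unique maximizer of $f_\beta$, whatever the groups are.
\end{lemma}

\begin{theorem}\label{th:main}
Assume {\rm(S1)--(S4)}, {\rm(S5)(1)} and $J>0$, and let the sieve control
$\bTheta^{tc}$. Then $\Pi_n(\bTheta^{tc})\to0$ almost surely.

In this model, and in any other for which $\Pi_n(\bTheta^{tc})\to0$ almost
surely, the following holds. For every sequence $m_n$, all groups (which may
change with $n$) and all penalties satisfying {\rm(A1)},
\[
\lim_{n\to\infty}\dnm(\bd^t(m_n)|\bX_n)=1\ \text{ almost surely},
\qquad
\lim_{n\to\infty}E\bigl[\dnm(\bd^t(m_n)|\bX_n)\bigr]=1 .
\]
\end{theorem}

\begin{remark}
Singleton groups give consistency of the additive loss rule. Conditions
(S5)(3) and (S7) are not used, and $\varsigma>h(\bTheta)$ would suffice in
(S5)(1). If $\pi(I)=0$ and (S5)(2) has its moving reading, then our
hypotheses follow from the printed ones, and (S6) is not used either.
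\end{remark}

The model enters the original proof only through the almost sure limit
\begin{equation}\label{eq:ldp}
\lim_{n\to\infty}n^{-1}\log\Pi_n(\bTheta^{tc})=-J,
\end{equation}
which is quoted from \citet{Shalizi09}. The second part of Theorem
\ref{th:main} therefore covers every model in which that proof is valid.
When $\pi(I)=0$, the first part does too, by the next result.

\begin{proposition}\label{prop:noloss}
Assume {\rm(S1)--(S7)}, with either reading of {\rm(S5)(2)}, and
$\pi(I)=0$. If \eqref{eq:ldp} holds, then the sieve controls $\bTheta^{tc}$.
\end{proposition}

\section{High-dimensional asymptotics of versions of $FDR$ and $FNR$}
\label{sec:rates}

Consistency did not require a rate, but Lemma \ref{lem:int} supplies one.

\begin{corollary}\label{cor:rates}
Assume {\rm(A1)} and the hypotheses of the first part of Theorem
\ref{th:main}. If $\mathcal E_n$ is any of $FDR_{\bX_n}$, $mFDR_{\bX_n}$,
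$FNR_{\bX_n}$ and $mFNR_{\bX_n}$, then almost surely
\[
\limsup_{n\to\infty}n^{-1}\log\mathcal E_n
\le-\min\{J,\ \varsigma-h(\bTheta)\}.
\]
\end{corollary}

The right side is $-J$ once $\varsigma\ge h(\bTheta^{tc})$. This gives the
exponent in Theorems 7 and 10 of \citet{CB20}, where the version of Shalizi's
theorem that is used requires $\varsigma>2h(\bTheta^{tc})$.

\section{Illustration of inconsistency under the printed assumptions}
\label{sec:counter}

Let the observations be independent and uniform on $(0,1)$. Take
$\Theta_1=\{0,1,2,\ldots\}$ with $\pi(\theta_1=k)=2^{-k-1}$. For $i\ge2$ take
$\Theta_i=\{0,1\}$; these coordinates equal $1$ with prior probability one
and do not enter the likelihood. The $i$-th null hypothesis is $\theta_i=0$.

All the postulated models have independent observations. If $\theta_1=0$,
they are uniform on $(0,2)$. If $\theta_1=k\ge1$, the first $k$ are uniform
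on $(0,1)$, and the later ones have density $c_k$ on $(0,1)$ and $1-c_k$ on
$(1,2)$. Thus model $k$ is exactly right up to time $k$ and poor afterwards.
Consider two cases:
\begin{enumerate}
\item[(a)] $c_1=1/4$, $c_k=0$ for $k\ge2$, and $\cG_n=\bTheta$;
\item[(b)] $c_k=1/4$ for all $k$, and $\cG_n=\{\theta_1\le5n\}$.
\end{enumerate}

\begin{theorem}\label{th:counter}
Case {\rm(a)} satisfies {\rm(S1)--(S7)} with both readings of {\rm(S5)(2)}.
Case {\rm(b)} satisfies them with the fixed reading and has $I=\emptyset$. In
both cases $\bd^t=(0,1,1,\ldots)$, $J=\log2$, and one can take
$\varsigma>2h(\bTheta^{tc})$. Nevertheless, almost surely
$\Pi_n(\bTheta^{tc})\ge2/3$ for all $n$, and with $\beta_n=1/2$ the procedure
rejects the first null hypothesis for every $n$, every $m_n$ and all groups.
\end{theorem}

For $B=\bTheta^{tc}$, case (a) satisfies the second half of (U2) and case (b)
satisfies the first. So neither of our two corrections can be omitted from
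(U2). The examples also contradict Theorems 3 and 4 of \citet{Shalizi09},
which confirms Mildner's suspicion for those results.

\section{Summary and conclusion}\label{sec:end}

The non-marginal procedure selects any configuration whose posterior
probability exceeds $\max\{\beta,1-\beta\}$. This explains why its
consistency is unaffected by the number of hypotheses and by the groups. It
also reduces the theorem to the convergence of a single posterior
probability, which is elementary once the sieve assumption is placed on the
set where it is needed. We have not revisited the $\alpha$-control results or
the autoregressive application of \citet{CB20}. Theorem \ref{th:counter}
shows that, in applications, checking (S1)--(S7) as printed is not enough by
itself.

\bigskip
\begin{center}{\bf\LARGE Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S-\arabic{section}}

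\section{Proof of Lemma \ref{lem:int}}\label{s:int}

(i) By (S1)--(S3) and Fubini's theorem, almost surely the limit in (S2) holds
for $\pi$-almost every $\btheta$. Then $e^{na}R_n\to\infty$ almost everywhere
on $B\cap\{h<a\}$. This set has positive prior mass, so Fatou's lemma gives
$e^{na}Z_n(B)\to\infty$.

\medskip\noindent
(ii) We have $Z_n(B)\le Z_n(\cG_n^c)+Z_n(\cG_n\cap B)$. Since
$ER_n(\btheta)\le1$,
\[
E\sum_n e^{na}Z_n(\cG_n^c)\le\alpha\sum_n e^{-n(\varsigma-a)}<\infty,
\]
so $e^{na}Z_n(\cG_n^c)\to0$ almost surely. For the other term, bounding the
integrand by its essential supremum gives, for all $k$ and $n$,
\[
Z_n(\cG_k\cap B)^{1/n}\le e^{-h(B)}+u_n(\cG_k).
\]
Under (U1), take $k=n$. Under (U2), let $n\to\infty$ to get
$L(\cG_k\cap B)\le-h(B)$ for every $k$; then $n>\tau(\cG_n\cap B,\delta)$
gives $n^{-1}\log Z_n(\cG_n\cap B)\le-h(B)+\delta$ eventually, for each
rational $\delta>0$. Either way, almost surely
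\[
\limsup_n n^{-1}\log Z_n(\cG_n\cap B)\le-h(B)<-a,
\]
and so $e^{na}Z_n(\cG_n\cap B)\to0$. \qed

\section{Proof of Lemma \ref{lem:sign}}

Let $\bd\ne\bd^*$, and write $T_i(\bd)$ for the $i$-th summand in
\eqref{eq:f}. If $\bd=\bd^*$ on $G_i$, then $T_i(\bd)=T_i(\bd^*)$. Otherwise
\[
\Pi_n(\br=\bd\text{ on }G_i)<\beta<\Pi_n(\br=\bd^*\text{ on }G_i),
\]
because the first event is disjoint from $\{(r_1,\ldots,r_m)=\bd^*\}$ and the
second contains it. Hence $T_i(\bd)\le0\le T_i(\bd^*)$. An index with
$d_i\ne d_i^*$ falls in this second case, and there one of the two
inequalities is strict, since $d_i$ or $d_i^*$ equals $1$. Summing gives
$f_\beta(\bd)<f_\beta(\bd^*)$. \qed

\section{Proof of Theorem \ref{th:main}}\label{s:main}

Since $J>0$ and $\varsigma>h(\bTheta)$, we can choose $a$ with
$h(\bTheta)<a<\min\{h(\bTheta^{tc}),\varsigma\}$. By Lemma \ref{lem:int},
\[
\Pi_n(\bTheta^{tc})=\frac{e^{na}Z_n(\bTheta^{tc})}{e^{na}Z_n(\bTheta)}
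\longrightarrow0\quad\text{almost surely}.
\]
Given this limit and (A1), almost surely
$\Pi_n(\br=\bd^t)>\max\{\beta_n,1-\beta_n\}$ for all large $n$. For such $n$,
Lemma \ref{lem:sign} gives $\dnm(\bd^t(m_n)|\bX_n)=1$. The expectations
converge by bounded convergence. \qed

\section{Proof of Proposition \ref{prop:noloss}}

With the moving reading, (U1) holds. With the fixed reading, the first half
of (U2) holds, and we must check the second half for $A=\bTheta^{tc}$. It is
trivial if $\pi(A)=0$. So let $\pi(A)>0$; then $h(A)<\infty$.

By (S6) the sieve controls $\bTheta$, so Lemma \ref{lem:int} gives
$n^{-1}\log Z_n(\bTheta)\to-h(\bTheta)$. With \eqref{eq:ldp} this yields
$L(A)=-h(A)$, and hence $\tau(A,\delta/2)<\infty$ for every $\delta>0$. By
Lemma \ref{lem:int}(i) and (S7), for all large $n$,
\[
L(\cG_n\cap A)\ge-h(\cG_n\cap A)\ge L(A)-\delta/2 .
\]
For these $n$ and every $k>\tau(A,\delta/2)$,
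\[
\tfrac1k\log Z_k(\cG_n\cap A)\le\tfrac1k\log Z_k(A)
\le L(A)+\delta/2\le L(\cG_n\cap A)+\delta .
\]
Thus almost surely $\tau(\cG_n\cap A,\delta)\le\tau(A,\delta/2)<n$ for all
large $n$. \qed

\section{Proof of Corollary \ref{cor:rates}}

Eventually $\widehat\bd=\bd^t(m_n)$. Each quantity averaged in $\mathcal E_n$
is then the posterior probability of a subset of $\bTheta^{tc}$, so
$\mathcal E_n\le\Pi_n(\bTheta^{tc})$. Take rational $a>h(\bTheta)$ and
$b<\min\{h(\bTheta^{tc}),\varsigma\}$. By Lemma \ref{lem:int}, eventually
$Z_n(\bTheta)\ge e^{-na}$ and $Z_n(\bTheta^{tc})\le e^{-nb}$, so that
$\mathcal E_n\le e^{-n(b-a)}$. Now let $a$ and $b$ approach their bounds.
\qed

\section{Proof of Theorem \ref{th:counter}}

Almost surely $R_n=2^{-n}$ if $\theta_1=0$, and $R_n=c_k^{(n-k)_+}$ if
$\theta_1=k\ge1$, where $0^0=1$. These values are not random, so the
sequences in (S2) and (S3) coincide, and it does not matter to which of them
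(S5)(2) refers. We get $h=\log2$ for $\theta_1=0$ and $h=-\log c_k$ for
$\theta_1=k$. Hence (S1)--(S4) hold, $\bd^t=(0,1,1,\ldots)$,
$h(\bTheta)=\log2$ and $h(\bTheta^{tc})=\log4$.

Since $\pi(\cG_n^c)\le2^{-5n}$, part (1) of (S5) holds with
$\varsigma=5\log2>2h(\bTheta^{tc})$. Part (2) holds in the senses stated,
because $\theta_1$ takes only two values on $\bTheta\setminus I$ in case (a),
and finitely many values on each $\cG_k$ in case (b). Part (3) and (S7) hold
because $\cG_n$ increases to $\bTheta$: if $B\cap\{h<a\}$ has positive mass,
then so has its intersection with $\cG_n$ for large $n$.

For every $n\ge1$,
\[
Z_n(\theta_1=0)=2^{-n-1},\qquad Z_n(\theta_1\ge n)=2^{-n},
\]
\[
Z_n(1\le\theta_1<n)\le\sum_{k=1}^{n-1}2^{-k-1}4^{k-n}\le2^{-n-1}.
\]
Therefore $2^{-k-1}\le Z_k(\cG_n)\le2^{1-k}$ for all $k,n\ge1$. It follows
that $L(\cG_n)=-\log2$ and $\tau(\cG_n,\delta)\le(\log2)/\delta$, which
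proves (S6). The same bounds hold for $Z_k(\bTheta^{tc})$, which gives the
second half of (U2) in case (a).

Finally, $\Pi_n(\theta_1=0)\le2^{-n-1}/(2^{-n-1}+2^{-n})=1/3$. So the event
$\br=(1,1,\ldots)$, which lies in $\bTheta^{tc}$, has posterior probability
at least $2/3$. By Lemma \ref{lem:sign} with $\beta=1/2$, the procedure
rejects every null hypothesis, including the first. \qed

\end{document}
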